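# The Price of Few Tiers in Remote Patient Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The remote patient monitoring (RPM) service of Chandak, Thapa, Bambos and Scheinker has one ordinary and one intensive tier. A clinic usually has many intensive interventions to choose from, and we ask how much it loses by deploying only the best $k$ of them. We keep their discounted random-walk model, with free ordinary monitoring and no switching costs. Candidate tiers have improvement probabilities at most a fixed $\bar\lambda<1$, and costs between $C_c/R$ and the critical cost $C_c$. For fixed $k$ and a patient who enrolls in sufficiently good health, we prove that the restriction multiplies the optimal cost by

$$\Theta\Big(R^{\beta/m_k}\,(\log R)^{-\beta(1-1/m_k)}\Big)$$

in the worst case. Here $\beta\in(0,1)$ is explicit, and $m_k$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $k$. The two-tier architecture therefore has exponent $\beta/e$. For patients who may enroll in poor health, the exponent is at most $1/(1+m_{k-1})$ if the tiers can be chosen for the enrollment state, and at most $1/(k+1)$ if they cannot. Both bounds are approached as $\bar\lambda\to1$. Order $\log R$ tiers are necessary and sufficient to keep the worst-case ratio bounded.

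## I. Introduction

An RPM service can respond to a deteriorating patient in many ways: more frequent data review, a phone call, a change of medication, a home visit. These responses differ in how much they help and in how much they burden the patient. Each also needs its own protocol and staff, so a service will deploy only a few.

Chandak et al. [1] model the patient's health as a random walk whose drift is set by one of two monitoring tiers. For a large number of health states, they give conditions under which ordinary monitoring or a threshold policy is optimal. The model has since been extended to multidimensional health [2] and to unknown parameters [3]. All three papers take the two tiers as given. Further tiers are mentioned in [2] as a possible generalization, but are not analyzed.

This leaves open how good the two-tier architecture itself is. If the intensive tier is chosen optimally from a catalogue of candidates, how much worse is the service than one that may use the whole catalogue? How quickly does the loss fall as tiers are added?

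Similar questions have been studied in service pricing, where a few options often do well. A small number of priority classes captures most of the gain from rationing [4]. Two prices capture most of the benefit of dynamic pricing in large queues [5] and for reusable resources [6]. Short price lists earn a constant fraction of the revenue of price discrimination in the model of [7].

In this paper we show that no fixed number of tiers gives a constant-factor guarantee in the RPM model. For patients who enroll in good health, we determine the worst-case loss up to a constant factor. The main step replaces the stochastic control problem by a deterministic first-order recursion, with an error factor that depends only on the discount. Each tier then becomes a rectangle, and choosing tiers becomes a problem of covering area. That covering problem is known as two-dimensional hypervolume subset selection [8]. For one rectangle, its worst case is the calculation behind the $1/e$ minimax regret of Bergemann and Schlag [9], and our averaging argument is modeled on their random price.

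Section II sets up the model and Section III states the results. Section IV evaluates them for the parameters used in [1], and Section V discusses extensions. All proofs are in the Appendix.

## II. The Multi-Tier RPM Service Model

We use the simplified service of [1], with more tiers. The **health state** $h$ lies in $\{0,1,\dots,H\}$, where $H$ may be infinite. State $0$ is critical: reaching it ends the service at cost $C_c>0$.

At any other state the service picks a tier $a$ and pays $C_a$ for that period. The health then moves to $\min\{h+1,H\}$ with probability $\lambda_a$, and to $h-1$ with probability $\mu_a=1-\lambda_a$. Changing tiers is free, and costs are discounted by $\gamma\in(0,1)$.

The ordinary tier $o$ is always available and has $C_o=0$. The **catalogue** $\mathcal K$ is a finite set of candidate intensive tiers. We fix $0<\lambda_o<\bar\lambda<1$ and let $R\ge e$.

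**Assumption 1.** Every tier $a\in\mathcal K$ satisfies:

a) $\lambda_o\le\lambda_a\le\bar\lambda$;

b) $C_c/R\le C_a\le C_c$.

The number $R$ plays the role of the ratio $C_c/C_i$ in [1]. All catalogues below satisfy Assumption 1. We do not need the conditions $H=\infty$ and $\lambda_o<1/2$ under which [1] is analyzed.

### A. Optimal Control for a Given Menu

A **menu** $S\subseteq\mathcal K$ is the set of intensive tiers actually deployed. Its optimal expected discounted cost $V_S$ is the unique bounded solution of $V_S(0)=C_c$ and

$$V_S(h)=\min_{a\in S\cup\{o\}}\Big\{C_a+\gamma\big[\lambda_aV_S(\min\{h+1,H\})+\mu_aV_S(h-1)\big]\Big\},\qquad h\ge1. \tag{1}$$

The right side is a monotone contraction [10]. Hence a bounded function that satisfies these equations with "$\le$" (a subsolution) is at most $V_S$. One that satisfies them with "$\ge$" (a supersolution) is at least $V_S$.

### B. The Price of a Menu

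**Definition 1.** The **price** of a menu $S$ at state $h$ is $V_S(h)/V_{\mathcal K}(h)$. A **$k$-menu** is a menu with at most $k$ tiers.

The two-tier architecture of [1] is the case $k=1$.

## III. Asymptotic Analysis

We study the price as $R$ grows, with $\gamma,\lambda_o,\bar\lambda$ fixed. Write $L=\log R$. For each tier define

$$\phi_a=\frac{1-\sqrt{1-4\gamma^2\lambda_a\mu_a}}{2\gamma\lambda_a},\qquad \theta_a=\log\frac1{\phi_a}.$$

As in [1, Lemma 1], $\phi_a$ is the expected discount factor at the first time the patient has fallen one state under tier $a$, when $H=\infty$. The rate $\theta_a$ increases continuously with $\lambda_a$ and tends to infinity as $\lambda_a\to1$. Let $\bar\theta$ be its value at $\bar\lambda$.

Our first lemma removes the randomness from the problem.

**Lemma 1.** Let $W_S(0)=C_c$ and

$$W_S(h)=\min_{a\in S\cup\{o\}}\big\{C_a+\phi_aW_S(h-1)\big\},\qquad h=1,2,\dots \tag{2}$$

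Then, for every menu, every $H$ and every state $h$,

$$W_S(h)\le V_S(h)\le\frac{4}{1-\gamma}\,W_S(h).$$

*Proof.* Appendix A. ∎

To solve (2), we describe a tier by its **efficacy** $f_a$ and its **affordability** $s_a$:

$$f_a=1-\frac{\theta_o}{\theta_a},\qquad s_a=\log\frac{C_c}{C_a}.$$

We set $s_o=\infty$. The largest possible efficacy is

$$\beta=1-\theta_o/\bar\theta,$$

which tends to $1$ as $\bar\lambda\to1$. The tiers allowed by Assumption 1 correspond exactly to the points $(f,s)\in[0,\beta]\times[0,L]$.

The **rectangle** of tier $a$ is $[0,f_a]\times[0,s_a]$. Let $A(S)$ be the area of the union of the rectangles of $S$. We also need

$$Z_S(y)=\max\Big(\{0\}\cup\{s_a+\log(f_a-y):a\in S,\ f_a>y\}\Big),$$

$$G_S(s)=\int_0^s\frac{du}{\theta_S(u)},\qquad\text{where }\ \theta_S(u)=\max\{\theta_a:a\in S\cup\{o\},\ s_a\ge u\}.$$

The function $G_S$ is continuous and strictly increasing. It approximates the number of health states over which the cost falls from $C_c$ to $C_ce^{-s}$.

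Call a state **healthy** if $h\ge h_R:=\lceil L/\theta_o\rceil$, that is, if $C_c\phi_o^h\le C_c/R$.

**Lemma 2.** Let $\sigma_S(h)=\log(C_c/W_S(h))$. The following hold, with implied constants depending only on $\gamma,\lambda_o,\bar\lambda$.

a) For every $h$, $\ G_S^{-1}(h)-O(|S|+1)\le\sigma_S(h)\le G_S^{-1}(h)$.

b) For $h\ge h_R$, $\ \sigma_S(h)=\theta_oh+\int_0^\beta Z_S(y)\,dy+O(1)$.

c) $A(S)-|S|\le\int_0^\beta Z_S(y)\,dy\le A(S)$.

*Proof.* Appendix B. ∎

For fixed $k$, it follows that every $k$-menu has

$$V_S(h)=\Theta\big(C_c\,\phi_o^h\,e^{-A(S)}\big) \tag{3}$$

at healthy states. So a $k$-menu of largest area is within a constant factor of the best $k$-menu at all healthy states. Part b) has an error independent of $|S|$, which lets us treat arbitrarily large catalogues.

Next we need to know how much area $k$ rectangles can miss. For $t\ge0$, let $m(t)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$. Put $m_k=m(k)$. Then $m_0=1$, and by classical renewal theory [11, Ch. XI],

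$$m_k=\sum_{j=0}^{k-1}\frac{(-1)^j(k-j)^je^{k-j}}{j!}=2k+\frac23+o(1),\qquad k\ge1.$$

Define a continuous nonincreasing function $\xi_k$ on $[0,1]$ by

$$\xi_k(y)=1\quad\Big(y\le \frac1{m_k}\Big),\qquad \xi_k\Big(\frac{m(t)}{m_k}\Big)=\frac{m(k-t)}{m_k}\quad(0\le t\le k),$$

and let $I_k=\int_{1/m_k}^1\xi_k$.

**Lemma 3.** Let $k\ge0$.

a) For every bounded measurable $X$ on $(0,1)$, there are $0=y_0<y_1<\dots<y_k<1$ with

$$\sum_{j=1}^k(y_j-y_{j-1})X(y_j)\ge\int_{1/m_k}^1X.$$

b) Any $k$ rectangles $[0,y]\times[0,\xi_k(y)]$ with $y\in[1/m_k,1]$ cover an area of at most $I_k$.

*Proof.* Appendix C. ∎

We can now state the main result.

**Theorem 1.** Fix $k\ge1$ and let

$$\rho_k(R)=R^{\beta/m_k}\,(\log R)^{-\beta(1-1/m_k)}.$$

There are $c_1,c_2>0$, depending only on $k,\gamma,\lambda_o,\bar\lambda$, such that the following hold under Assumption 1 for all $R\ge e$ and $H\ge h_R$.

a) Every catalogue has a $k$-menu whose price is at most $c_2\rho_k(R)$ at every healthy state.

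b) There is a catalogue in which every $k$-menu has price at least $c_1\rho_k(R)$ at every healthy state.

*Proof.* Appendix D. ∎

The power of $R$ comes from the area that the menu misses. The logarithmic factor comes from the difference between $A(\mathcal K)$ and $\int Z_{\mathcal K}$. A catalogue that is nearly worst for every $k$-menu must be finely graded, and such a catalogue cannot turn all of its area into savings.

The restriction to healthy states matters. When the patient may enroll in poor health, the answer depends on whether the enrollment state is known when the menu is chosen.

**Theorem 2.** Fix $k\ge1$ and let $\varepsilon_k=1/(1+m_{k-1})$. The following hold under Assumption 1, with constants $c,c'>0$ independent of $R$, $H$, the state and the catalogue.

a) For every catalogue and every state $h$, some $k$-menu has price at most $cR^{\varepsilon_k}$ at $h$.

b) Every catalogue has a single $k$-menu whose price is at most $R^{1/(k+1)}$ at all states.

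c) Let $0<\eta\le1/2$ and $H\ge h_R$, and let $\bar\lambda$ be so close to $1$ that $\bar\theta\ge\theta_o/\eta^{k+1}$. Then there are a catalogue and a state at which every $k$-menu has price at least $c'R^{\varepsilon_k-2\eta}$. There is also a catalogue in which every $k$-menu has price at least $c'R^{1/(k+1)-\eta}$ at some state.

*Proof.* Appendix E. ∎

Part b) is the usual geometric rounding of costs, as in [12]. It shows that $\lceil\log R\rceil$ tiers keep the price below $e$. Our last theorem shows that this many are needed, up to a constant factor, even at healthy states.

**Theorem 3.** There is $c_3>0$, depending only on $\gamma,\lambda_o,\bar\lambda$, with the following property. For every $R\ge e$ there is a catalogue satisfying Assumption 1 in which, for every $k$, every $k$-menu has price at least $c_3R^{\beta/(8(k+1))}$ at every healthy state.

*Proof.* Appendix F. ∎

## IV. Performance

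Table I lists the worst-case exponents of $R$ in the limit $\bar\lambda\to1$. For large $k$, knowing the enrollment state roughly halves the number of tiers needed to reach a given exponent.

*Table I. Worst-case exponents of the price.*

| $k$ | $m_k$ | Healthy states, $1/m_k$ | Known state, $\varepsilon_k$ | All states, $1/(k+1)$ |
|---|---|---|---|---|
| 1 | $e$ | 0.368 | 0.500 | 0.500 |
| 2 | $e^2-e$ | 0.214 | 0.269 | 0.333 |
| 3 | $e^3-2e^2+e/2$ | 0.150 | 0.176 | 0.250 |
| 4 | $e^4-3e^3+2e^2-e/6$ | 0.115 | 0.130 | 0.200 |

For a two-tier service, (3) gives a selection rule: choose the tier that maximizes $f_a\log(C_c/C_a)$. The rule is optimal up to a constant factor at healthy states.

The experiments in [1] use $\gamma=0.9$ and $\lambda_o=0.2$, so $\theta_o\approx0.162$. Their intensive probabilities $0.3$ and $0.4$ have efficacies of about $0.251$ and $0.475$. Suppose both are offered, at costs $C_c/R$ and $C_c/\sqrt R$ respectively. The two rectangles have areas of about $0.251L$ and $0.237L$, and their union has area about $0.363L$. The weaker tier is therefore the better single choice for large $R$, and its price has exponent about $0.112$. Over all catalogues with $\bar\lambda=0.4$, the worst exponents at healthy states are about $0.175$, $0.102$ and $0.071$ for $k=1,2,3$.

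These numbers are evaluations of our formulas and describe growth in $R$. We have not optimized the constants, so Theorem 1 should not be read as a numerical prediction at the moderate cost ratios used in [1].

## V. Conclusions and Extensions

We have measured the loss from limiting the number of tiers in the random-walk RPM model. For fixed $k$ and healthy enrollment states, the worst-case price is determined up to a constant factor. For arbitrary enrollment states, its exponent is determined in the limit $\bar\lambda\to1$.

The results tolerate moderate switching costs. Suppose the patient starts under ordinary monitoring and a switch from $a$ to $b$ costs between $0$ and $K(C_a+C_b)$. The cost of every policy then grows by a factor of at most $1+2K$, so all the price bounds hold up to that factor. We have not found the exact exponents in Theorem 2 for a fixed $\bar\lambda$. The multidimensional model of [2] is also open, since Lemma 1 relies on one-dimensional steps of size one.

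## Appendix: Proofs

### A. Proof for Lemma 1

We drop the subscript $S$. The quadratic $\gamma\lambda_az^2-z+\gamma\mu_a$ is positive at $0$ and negative at $\gamma$ and at $1$. So its roots satisfy $0<\phi_a<\gamma<1<\phi_a'$. Put $p_a=\gamma\lambda_a\phi_a$. The sum of the roots gives $1-p_a=\gamma\lambda_a\phi_a'$, and therefore

$$\gamma\mu_a=(1-p_a)\phi_a,\qquad 1-p_a\ge\gamma\lambda_a,\qquad 1-p_a\ge\tfrac12. \tag{4}$$

By (2),

$$r_h:=\frac{W(h)}{W(h-1)}=\min_{a\in S\cup\{o\}}\Big\{\frac{C_a}{W(h-1)}+\phi_a\Big\}\le\phi_o. \tag{5}$$

Hence $W$ is decreasing, and so $r_h$ is nondecreasing.

*Lower bound.* Fix $h\ge1$ and $a\in S\cup\{o\}$, and let

$$Q=C_a+\gamma\lambda_aW(h+1)+\gamma\mu_aW(h-1).$$

If $r_{h+1}\ge\phi_a$, then (4) and (2) give

$$Q\ge p_aW(h)+(1-p_a)\big(C_a+\phi_aW(h-1)\big)\ge W(h).$$

If $r:=r_{h+1}<\phi_a$, then $W(h-1)\ge W(h)/r$. The quadratic is positive at $r$, so

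$$Q\ge\gamma(\lambda_ar+\mu_a/r)\,W(h)\ge W(h).$$

At $h=H$, replacing $W(H+1)$ by $W(H)$ only increases $Q$. Thus $W$ is a subsolution of (1).

*Upper bound.* Let $Y(h)=\sum_{j=h}^\infty W(j)$, so that $Y(h)\le W(h)/(1-\gamma)$. Fix $h\ge1$ and let $a$ attain the minimum in (2) at $h$. For $j>h$ we have $r_j\ge r_h\ge\phi_a$. Hence

$$E:=Y(h+1)-\phi_aY(h)\ge0,\qquad Y(h)-\phi_aY(h-1)=E+C_a.$$

By (4),

$$Y(h)-\gamma\lambda_aY(h+1)-\gamma\mu_aY(h-1)=(1-p_a)(E+C_a)-\gamma\lambda_aE\ge C_a/2.$$

Also $Y(0)\ge C_c$. So $2Y$ is a supersolution when $H=\infty$.

For finite $H$, use $2Y+2W(H)/(1-\gamma)$. The added constant gives a slack of $2W(H)$ in each inequality. This covers the increase $2\gamma\lambda_aW(H)$ caused by replacing $Y(H+1)$ with $Y(H)$ at state $H$. In both cases the supersolution is at most $4W(h)/(1-\gamma)$ at every state. ∎

### B. Proof for Lemma 2

Write $\sigma=\sigma_S$ and $x_j=\sigma(j)-\sigma(j-1)=-\log r_j$. By (5), the $x_j$ are nonincreasing and lie in $[\theta_o,\bar\theta]$.

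a) The minimizer $a$ in (2) at step $j$ has $s_a\ge\sigma(j)$ and $\theta_a\ge x_j$. So $\theta_S\ge x_j$ on $[0,\sigma(j)]$, and $G_S(\sigma(j))-G_S(\sigma(j-1))\le1$. Summing gives $G_S(\sigma(h))\le h$.

For the other bound, let $s=G_S^{-1}(h)$. The numbers $s_a$ cut $(0,s]$ into $n\le|S|+1$ intervals $(u_{l-1},u_l]$. On each of them, $\theta_S=\theta_a$ for a tier with $s_a\ge u_l$. Using this tier in (2) for $\lceil(u_l-u_{l-1})/\theta_a\rceil$ steps takes a value $w$ to at most

$$e^{-(u_l-u_{l-1})}w+\frac{C_ce^{-u_l}}{1-\gamma}.$$

Doing so for $l=1,\dots,n$ takes at most $h+n$ steps. Hence

$$W(h+n)\le\Big(1+\frac n{1-\gamma}\Big)C_ce^{-s}.$$

Since $\sigma(h)\ge\sigma(h+n)-n\bar\theta$, the claim follows.

b) For $j\ge h_R$ we have $\phi_oW(j-1)\le C_c\phi_o^j\le C_c/R$. So the ordinary tier attains the minimum in (2), and $x_j=\theta_o$.

Put $\vartheta(y)=\theta_o/(1-y)$. Every $x\in[\theta_o,\bar\theta]$ satisfies

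$$x-\theta_o=x\int_0^\beta\mathbf 1\{x>\vartheta(y)\}\,dy.$$

The indices with $x_j>\vartheta(y)$ form an initial segment $\{1,\dots,n_y\}$ with $n_y<h_R$. Summing over $j\le h$ gives

$$\sigma(h)-\theta_oh=\int_0^\beta\sigma(n_y)\,dy.$$

By (5), $x_j>\vartheta(y)$ holds exactly when some $a\in S$ has $e^{\sigma(j-1)-s_a}+\phi_a<e^{-\vartheta(y)}$. This is equivalent to $\sigma(j-1)<\zeta(y)$, where

$$\zeta(y)=\max\Big(\{0\}\cup\{s_a+\log(e^{-\vartheta(y)}-\phi_a):a\in S,\ f_a>y\}\Big).$$

So $n_y$ is the first $n\ge0$ with $\sigma(n)\ge\zeta(y)$, and $0\le\sigma(n_y)-\zeta(y)\le\bar\theta$.

Finally, $\phi_a=e^{-\vartheta(f_a)}$, and the derivative of $e^{-\vartheta}$ on $[0,\beta]$ lies between two negative constants. Therefore $\log(e^{-\vartheta(y)}-\phi_a)=\log(f_a-y)+O(1)$, and $\zeta=Z_S+O(1)$ uniformly.

c) Let $X_S(y)=\max(\{0\}\cup\{s_a:a\in S,\ f_a>y\})$, so that $A(S)=\int_0^\beta X_S$. Then

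$$X_S(y)-\sum_{a\in S:\,f_a>y}\log\frac1{f_a-y}\le Z_S(y)\le X_S(y).$$

Each term of the sum has integral at most $\int_0^1\log(1/t)\,dt=1$. ∎

### C. Proof for Lemma 3

Both parts are trivial for $k=0$, so let $k\ge1$. Set $m(t)=0$ for $t<0$. Conditioning on the first uniform variable gives $m(t)=1+\int_{t-1}^tm$ for $t\ge0$. So $m$ is continuous on $[0,\infty)$, and

$$m'(t)=m(t)-m(t-1)\qquad(t>0,\ t\ne1). \tag{6}$$

The right side is at least $1$, because the partial sums cannot jump over an interval of length $1$.

a) For $u\in(0,1)$, take $y_j=m(u+j-1)/m_k$ for $j=0,\dots,k$. Then $y_0=0$, and (6) gives $y_j-y_{j-1}=m'(u+j-1)/m_k$. Hence

$$\int_0^1\sum_{j=1}^k(y_j-y_{j-1})X(y_j)\,du=\int_0^kX\Big(\frac{m(t)}{m_k}\Big)\frac{m'(t)}{m_k}\,dt=\int_{1/m_k}^1X. \tag{7}$$

Some $u$ does at least as well as the average.

b) Let $\tilde m(t)=m(k-t)$. By (6), $\tilde m'(t)=\tilde m(t+1)-\tilde m(t)$ almost everywhere on $[0,k]$. On this interval define

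$$P(t)=\int_0^tm'(v)\,\tilde m(v+1)\,dv,\qquad B(t)=m(t)\tilde m(t)-P(t).$$

Then $B'(t)=\tilde m'(t)\,m(t-1)$. So $B$ is nonincreasing and is constant on $[0,1]$, while $P$ is nondecreasing and is constant on $[k-1,k]$.

On $[0,k]^2$ let $F(t,v)=P(t)+B(v)-m(t)\tilde m(v)$. Its partial derivatives are

$$\partial_tF=m'(t)\,[\tilde m(t+1)-\tilde m(v)],\qquad \partial_vF=\tilde m'(v)\,[m(v-1)-m(t)].$$

Thus $F$ is constant on the line $v=t+1$. Where $v>t+1$, we have $\partial_tF\ge0$. Where $v<t+1$, we have $\partial_tF\le0$ and $\partial_vF\ge0$. From any point we can therefore reach the line without decreasing $F$, so $F$ is maximal on it.

Now take rectangles at the points $y=m(t_j)/m_k$, with $t_1\le\dots\le t_k$. The area they cover, multiplied by $m_k^2$, is

$$\sum_{j=1}^km(t_j)\tilde m(t_j)-\sum_{j=2}^km(t_{j-1})\tilde m(t_j)=B(t_1)+P(t_k)+\sum_{j=2}^kF(t_{j-1},t_j).$$

For every $u\in(0,1)$, the choice $t_j=u+j-1$ maximizes all the terms on the right at once. So the largest area equals the average over $u$ of the areas of these choices. By (7), this average is $I_k$. ∎

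### D. Proof for Theorem 1

Implied constants may now also depend on $k$. Write $Z=Z_{\mathcal K}$ and $X=X_{\mathcal K}$. Both are nonincreasing, and $0\le Z\le X\le L$. By Lemmas 1 and 2, every $k$-menu satisfies

$$\log\frac{V_S(h)}{V_{\mathcal K}(h)}=\int_0^\beta Z-A(S)+O(1) \tag{8}$$

at every healthy state.

a) Let $M_j$ be the largest area of a $j$-menu. By (8), it suffices to prove

$$\int_0^\beta Z-M_k\le\frac{\beta L}{m_k}-\beta\Big(1-\frac1{m_k}\Big)\log L+O(1). \tag{9}$$

Put $N=\lceil4m_k\rceil$ and $D=\beta L/(3N^2)$.

*Case 1: $M_k-M_{k-1}<3D$.* Fix a $(k-1)$-menu of area $M_{k-1}$. Every rectangle of the catalogue has area less than $3D$ outside the region this menu covers.

For each $j=1,\dots,N-1$ with $X(\beta j/N)>0$, choose a tier attaining $X(\beta j/N)$. These tiers cover an area of at least

$$\frac\beta N\sum_{j=1}^{N-1}X\Big(\frac{\beta j}N\Big)\ge\int_0^\beta X-\frac{\beta L}N.$$

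Therefore

$$\int_0^\beta Z\le M_{k-1}+3ND+\frac{\beta L}N\le M_k+\frac{\beta L}{2m_k},$$

which implies (9).

*Case 2: $M_k-M_{k-1}\ge3D$.* Take any $0=y_0<y_1<\dots<y_k<\beta$. Put $w_j=y_j-y_{j-1}$, $z_j=Z(y_j)$ and $z_{k+1}=0$. We claim that

$$M_k\ge\sum_{j=1}^kw_j\,(z_j+\log D). \tag{10}$$

The staircase $\Gamma=\bigcup_j[0,y_j]\times[0,z_j]$ has area $\sum_jw_jz_j$. When $z_j>0$, let $a_j$ be a tier attaining $Z(y_j)$, and let $t_j=f_{a_j}-y_j\in(0,1)$. The rectangle of $a_j$ is

$$[0,\ y_j+t_j]\times[0,\ z_j+\log(1/t_j)].$$

Suppose first that $z_j-z_{j+1}<2D$ for some $j$. Omitting the $j$th rectangle from $\Gamma$ removes an area less than $2D$. What remains is covered, up to a null set, by at most $k-1$ tiers. So

$$\sum_lw_lz_l\le M_{k-1}+2D\le M_k-D.$$

Since $y_k\log D\le D$, this gives (10).

Otherwise $z_j-z_{j+1}\ge2D$ for all $j$. Then the rectangle of $a_j$ contains the two strips

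$$(y_{j-1},y_j)\times\big(z_j,\ z_j+\min\{D,\log(1/t_j)\}\big),\qquad (y_j,\ y_j+t_j)\times(z_j-D,\ z_j).$$

All $2k$ strips lie outside $\Gamma$, and their ranges of heights are disjoint. The two strips of index $j$ have total area

$$w_j\min\{D,\log(1/t_j)\}+t_jD\ge w_j\log D.$$

Here we used $D\ge\log D$ when the minimum is $D$, and $t_jD\ge w_j\log(t_jD)$ otherwise. Adding the strips to $\Gamma$ proves (10).

Now apply Lemma 3a) to the function $y\mapsto Z(\beta y)+\log D$. Together with (10), it gives

$$M_k\ge\int_{\beta/m_k}^\beta Z+\beta\Big(1-\frac1{m_k}\Big)\log D.$$

Since $\int_0^{\beta/m_k}Z\le\beta L/m_k$ and $\log D=\log L+O(1)$, we obtain (9).

b) Let $N=\lceil L\rceil$, and let $1/m_k=y_0<y_1<\dots<y_N=1$ be equally spaced. Take the catalogue with tiers

$$(f,s)=\big(\beta y_l,\ L\xi_k(y_l)\big),\qquad l=0,\dots,N.$$

By Lemma 3b), every $k$-menu has $A(S)\le\beta LI_k$.

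On $(0,\beta y_0)$ we have $Z(y)\ge L+\log(\beta y_0-y)$. On $(\beta y_{l-1},\beta y_l)$ we have $Z(y)\ge L\xi_k(y_l)+\log(\beta y_l-y)$. With $\delta=\beta(1-1/m_k)/N$, integration gives

$$\int_0^\beta Z\ge\frac{\beta L}{m_k}-1+\delta L\sum_{l=1}^N\xi_k(y_l)+N\delta(\log\delta-1).$$

Because $\xi_k$ is monotone with values in $[0,1]$, the term containing the sum is at least $\beta LI_k-\delta L\ge\beta LI_k-1$. The last term equals $-\beta(1-1/m_k)\log L+O(1)$. Substituting in (8) completes the proof. ∎

### E. Proof for Theorem 2

Write $\varepsilon=\varepsilon_k$, and note that $(1-\varepsilon)/m_{k-1}=\varepsilon$.

a) We may assume $h\ge1$. Put

$$s^*=G_{\mathcal K}^{-1}(h),\qquad \hat s=\min\{s^*,L\},\qquad b=(1-\varepsilon)\hat s.$$

The function $g=1/\theta_{\mathcal K}$ is nondecreasing. Apply Lemma 3a), with $k-1$ in place of $k$, to $X(y)=g(b)-g(by)\in[0,g(b)]$. Set $u_j=by_j$ for $j<k$, and $u_k=b$.

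For each $j=1,\dots,k$ choose a tier attaining $\theta_{\mathcal K}(u_j)$, and let $S$ consist of the intensive ones. Then $1/\theta_S\le g(u_j)$ on $(u_{j-1},u_j]$. Hence

$$G_S(b)\le b\,g(b)-b\int_{1/m_{k-1}}^1X\le G_{\mathcal K}(b)+\frac{b\,g(b)}{m_{k-1}}=G_{\mathcal K}(b)+(\hat s-b)\,g(b)\le G_{\mathcal K}(\hat s).$$

The slope of $G_S$ never exceeds $1/\theta_o$, and the slope of $G_{\mathcal K}$ equals $1/\theta_o$ beyond $L$. So $G_S(b+s^*-\hat s)\le G_{\mathcal K}(s^*)=h$, which gives $G_S^{-1}(h)\ge s^*-\varepsilon L$. Lemmas 1 and 2a) now give the claim.

b) Let $q=R^{1/(k+1)}$. For each $j=1,\dots,k$, put into $S$ a tier with the largest $\lambda_a$ among those costing at most $C_cq^{-j}$, if there is one. Every $a\in\mathcal K\cup\{o\}$ with $C_a\le C_c/q$ then has a substitute $a'\in S\cup\{o\}$ with $\lambda_{a'}\ge\lambda_a$ and $C_{a'}\le qC_a$.

The operator in (1) preserves nonincreasing functions with values in $[0,C_c]$, so $V_S$ is such a function. It follows that, for every $h\ge1$ and every tier $a$ with a substitute,

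$$V_S(h)\le qC_a+\gamma\big[\lambda_aV_S(\min\{h+1,H\})+\mu_aV_S(h-1)\big].$$

The same inequality holds for the remaining tiers, since they have $qC_a>C_c$. So $V_S/q$ is a subsolution for the menu $\mathcal K$, and $V_S\le qV_{\mathcal K}$.

c) Both catalogues below have a size independent of $R$. By Lemmas 1 and 2a), the logarithm of the price is therefore $G_{\mathcal K}^{-1}(h)-G_S^{-1}(h)+O(1)$, with a constant that may depend on $k$ and $\eta$.

*A known state.* Put $b=1-\varepsilon$, $\tau=\eta/\theta_o$, $\xi=\xi_{k-1}$ and $I=I_{k-1}$. Choose finitely many points $y_l\in[1/m_{k-1},1]$ whose rectangles $[0,y_l]\times[0,\xi(y_l)]$ cover an area of at least $\int_0^1\xi-\eta=I+1/m_{k-1}-\eta$. The catalogue has one tier for each $l$, and one further tier $\ast$:

$$s_l=bLy_l,\quad \frac1{\theta_l}=\tau\big(1+\eta-\xi(y_l)\big);\qquad s_\ast=L,\quad \frac1{\theta_\ast}=\tau(1+\eta).$$

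All these rates lie in $[\theta_o,\theta_o/\eta^2]$, so Assumption 1 holds.

Suppose a menu contains $\ast$, and the rectangles $[0,y_l]\times[0,\xi(y_l)]$ of its other tiers cover an area $\alpha$. Then

$$G_S(s)=\tau\big[(1+\eta)s-bL\alpha\big],\qquad bL\le s\le L.$$

In particular, $G_{\mathcal K}(L)\le\tau L(b-bI+2\eta)$. Take $h=\lceil G_{\mathcal K}(L)\rceil\le h_R$, so that $G_{\mathcal K}^{-1}(h)\ge L$. Let $S$ be any $k$-menu.

- If $\ast\in S$, then $\alpha\le I$ by Lemma 3b). So $G_S(bL)\ge\tau L(b-bI)\ge h-2\eta\tau L-1$, and $G_S$ has slope at least $\tau$ beyond $bL$.
- If $\ast\notin S$, then $G_S$ has slope $1/\theta_o$ beyond $bL$, and $\theta_oh\le\eta(1+\eta)L+\theta_o$.

In both cases $G_S^{-1}(h)\le(b+2\eta)L+O(1)$. This proves the first claim.

*All states.* Take tiers $j=1,\dots,k+1$ with $s_j=jL/(k+1)$ and $\theta_j=\theta_o/\eta^{k+2-j}$, and put $s_0=0$. A $k$-menu $S$ omits some tier $j$. At $h=\lceil s_j/\theta_j\rceil\le h_R$ we have $G_{\mathcal K}^{-1}(h)\ge s_j$. On the other hand, $\theta_S\le\eta\theta_j$ beyond $s_{j-1}$. So

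$$G_S^{-1}(h)\le s_{j-1}+\eta\theta_jh\le s_{j-1}+\eta L+O(1),$$

which proves the second claim. ∎

### F. Proof for Theorem 3

Implied constants here do not depend on $k$. Put $N=\lceil L\rceil$, $\kappa=L/(2\beta)$ and $J=\int_0^\beta(L-\kappa y)\,dy$. Take the tiers

$$f_l=\frac{\beta l}{N},\qquad s_l=L-\kappa f_l,\qquad l=1,\dots,N.$$

Integrating $Z_{\mathcal K}(y)\ge s_l+\log(f_l-y)$ over each interval $(f_l-\beta/N,\,f_l)$ gives

$$\int_0^\beta Z_{\mathcal K}\ge J-\beta\log L-O(1).$$

Let $S$ be a $k$-menu. For $y\in(0,\beta)$, let $d(y)$ be the distance from $y$ to the next larger point of $\{f_a:a\in S\}\cup\{\beta\}$. These points cut $(0,\beta)$ into at most $k+1$ intervals. By the Cauchy–Schwarz inequality, $\int_0^\beta d\ge\beta^2/(2(k+1))$.

If $a\in S$ and $t=f_a-y>0$, then $t\ge d(y)$ and $\log(\kappa t)\le\kappa t/2$. Hence

$$s_a+\log t\le L-\kappa y-\log\kappa-\frac{\kappa\,d(y)}2.$$

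The right side is at least $L/2-\log\kappa$, which is bounded below. So it also bounds $Z_S(y)$ up to an additive constant. Integrating,

$$\int_0^\beta Z_S\le J-\beta\log L-\frac{\beta L}{8(k+1)}+O(1).$$

By Lemmas 1 and 2b), the logarithm of the price at a healthy state is

$$\int_0^\beta(Z_{\mathcal K}-Z_S)+O(1)\ge\frac{\beta L}{8(k+1)}-O(1).\qquad ∎$$
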